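# Exact reachability in the game of coalition building under external pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ small players whose coalitions merge at a size-independent rate proportional to $b$ and lose members at a rate proportional to $1-b$, where $b\in[0,1]$ is chosen by a principal. We determine what she can achieve with this single control in the mean field limit. The closure of the reachable set is the infinite dimensional convex set of all completely monotone size distributions, and we identify the only bounded splitting rule with this property. Distinct controls never lead to the same state, so one snapshot of the coalition sizes determines the whole history of the pressure. When the players leave their coalitions independently, we also characterize the exactly reachable states, give the minimal time in closed form, and transfer the results to $N$ players uniformly in the horizon. The tools are continued fractions, Krein strings and martingale estimates.

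## 1 Introduction

In this paper we ask which distributions of coalition sizes a principal can produce in a large society, and how.

The setting is the merging and splitting model of Kolokoltsov [10] and of Cecchin and Kolokoltsov [2]. Adapting the method of [5], the latter paper replaces the Markov decision problem of $N$ players by a control problem for the Smoluchowski equation in $\ell^1$. The purpose is to escape the curse of dimensionality, but the limiting problem is itself nonlinear and infinite dimensional. To obtain a solvable case, [2, Section 3.4] takes a scalar control $b$, merging rates $b$ and splitting rates proportional to $1-b$, and follows only the number of coalitions. We keep this form of the control and follow the entire size distribution.

The closest later work is by Sartor [15]. For a scalar control multiplying the coagulation kernel, he proves the existence of optimal controls and a Pontryagin principle. He also observes numerically that one control can reshape the size distribution substantially. These results do not say which distributions are attainable. To our knowledge, no infinite dimensional reachable set of a coagulation-fragmentation equation has been determined before.

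We treat splitting rules under which a coalition loses one member at a time. Two of them are classical in the absence of control: *chipping* [12], where the rate is the same for all coalitions, and *erosion* [4], where it is the same for all players.

Our main result has two parts. First, starting from isolated players, the principal can approach a size distribution if and only if it is completely monotone. The closed reachable set is therefore convex, and a concave terminal reward over a long horizon leads to a convex moment problem. Second, each reachable state is produced by exactly one measurable control on a given time interval. For erosion, the time needed to reach a state is an explicit function of that state.

The method is to read the transform of the size distribution as the spectral function of a vibrating string. Merging adds length to the string. Pressure adds mass at its end and deforms the rest.

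Several ingredients are known. The transform is standard, and Degond, Liu and Pego [3] used it together with complete monotonicity to study the equilibria of a related model. Lemma 2 is the basic step of Stieltjes' continued fraction [16]. The summability condition and the two sums in Theorem 3 correspond to classical facts about regular strings [6], although we prove them directly. The deformation in Lemma 5 is of the type that appears for the Camassa–Holm equation [1]. Proposition 1 follows the ideas of Newman [14]. We use Krein's uniqueness theorem without proof.

The merging rate is independent of the sizes throughout, and the method depends on this. The formula for the minimal time and the estimates uniform in the horizon are proved for erosion only.

### Contribution and structure of the paper

Section 2 describes the system of small players, its limit and the control problems. Section 3 states the results, shows how to compute a policy, and returns to the example of [2]. Section 4 contains the proofs. We prove our own limit theorem, because the scaling $hN^2\to0$ assumed in [2] makes the total mass $hN$ vanish, whereas we need $h=1/N$.

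## 2 Model and assumptions

### 2.1 The spaces $S$ and $\mathcal M$

The state space is
$$S=\Big\{x\in\ell^1:\ x_k\ge0,\ \sum_k kx_k\le1\Big\},$$
which is convex and compact in $\ell^1$. Here $x_k$ is the number of coalitions of size $k$ per player, and $1-\sum kx_k$ is the fraction of players in infinite coalitions. We write $(e_k)$ for the standard basis, so that in the state $e_1$ all players are isolated.

For $\xi\in\ell^1$ and $s$ in the disc $\mathbb D=\{|1-s|\le1\}$, set
$$m(\xi)=\sum_k\xi_k,\qquad \|\xi\|^2=m(\xi)^2+\sum_k\xi_k^2,\qquad \hat\xi(s)=\sum_k\xi_k\big(1-(1-s)^k\big).$$
By compactness, $\|\cdot\|$ induces the $\ell^1$ topology on $S$. Let $\sigma$ be the normalized arc length on $\partial\mathbb D$. Then
$$\|\xi\|^2=\int|\hat\xi|^2d\sigma,\qquad\text{and for }x\in S:\quad \operatorname{Re}\hat x\ge0,\quad|\hat x(s)|\le|s|,\quad\hat x(1)=m(x).\tag{1}$$

**Notation 1.** For $\theta\in[0,\infty]$ and $q=\theta/(1+\theta)$, the *geometric state* $g_\theta$ is given by
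$$(g_\theta)_k=(1-q)^2q^{k-1},\qquad \hat g_\theta(s)=\frac{s}{1+\theta s}.$$
Thus $g_0=e_1$ and $g_\infty=0$. We denote by $\mathcal M$ the set of mixtures $x=\int g_\theta\,w(d\theta)$, where $w$ is a probability on $[0,\infty]$, called the *mixing measure* of $x$.

By Hausdorff's moment theorem, $w\mapsto x$ is a homeomorphism, and $\mathcal M$ consists exactly of the *completely monotone* elements of $S$, those with
$$\sum_{j=0}^n(-1)^j\binom nj x_{k+j}\ge0\qquad\text{for all }n\ge0,\ k\ge1.$$
The set $\mathcal M$ is convex and compact.

### 2.2 System of small players

We fix $\alpha,\beta\ge0$ with $\alpha+\beta>0$ and put $a_k=\alpha+\beta k$. The $N$ players are partitioned into coalitions. Under the control value $b\in[0,1]$:

- each ordered pair of distinct coalitions merges at rate $b/N$;
- each coalition of size $k\ge2$ splits into coalitions of sizes $k-1$ and $1$ at rate $(1-b)a_k$.

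We speak of *chipping* if $\beta=0$, and of *erosion* if $(\alpha,\beta)=(0,1)$. The state $X^N(t)\in S$ lists the numbers of coalitions of each size, divided by $N$.

A *policy* is any predictable process with values in $[0,1]$. This includes the feedback rules on a time grid used in [2].

### 2.3 Limiting system

The limiting equation is
$$\dot x=b\,Q(x)+(1-b)L(x),\tag{2}$$
where
$$Q_k(x)=\sum_{i+j=k}x_ix_j-2m(x)x_k,\qquad L_k(x)=a_{k+1}x_{k+1}-a_kx_k+\mathbf 1_{k=1}\big(\alpha m(x)+\beta\big).$$
A solution is a continuous path in $S$ that satisfies each coordinate of (2) in integral form. Since $a_kx_k\to0$ boundedly, summation over $k$ shows that (2) is equivalent to
$$\partial_t\hat x=-b\,\hat x^2+(1-b)\Big[\alpha s\,\frac{\hat x-m}{1-s}-\beta s\,\partial_s\hat x+(\alpha m+\beta)s\Big].\tag{3}$$
By analyticity, it suffices to check the integral form of (3) for $0<s<1$.

**Notation 2.** An *action function* is a measurable map $b:[0,T]\to[0,1]$. We identify functions that agree almost everywhere, and give the resulting set $\mathcal U_T$ the weak* topology, for which it is compact and metrizable.

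We call $b$ *bang-bang* if it is a step function with values in $\{0,1\}$. Such functions are dense in $\mathcal U_T$. Their maximal intervals with $b=1$ and with $b=0$ are the *merging phases* and the *pressure phases*.

**Lemma 1.** *For $x\in S$ and $b\in\mathcal U_T$, equation (2) has a unique solution $X(t,x,b)$ starting from $x$. It depends continuously on $(x,b)$, uniformly in $t\le T$.*

*Proof.* Let $\xi$ be the difference of two solutions. The maps $Q$ and $m$ are Lipschitz on $S$ in the $\ell^1$ norm, and the terms $a_k|\xi_k|$ telescope. Hence
$$\frac d{dt}\sum_{k\le n}|\xi_k|\le C\|\xi\|_{\ell^1}+a_{n+1}|\xi_{n+1}|.$$
The last term tends to $0$ boundedly, so Gronwall's lemma gives uniqueness.

Each coordinate of the right side of (2) is continuous on $S$ and affine in $b$. By the Arzelà–Ascoli theorem, solutions with converging data converge to a solution. This gives continuity, and it reduces existence to the cases $b\equiv1$ and $b\equiv0$ on a dense set of initial states.

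For $b\equiv1$ the solution is $\sum_{n\ge1}t^{n-1}(1+tm(x))^{-n-1}x^{*n}$, whose transform is $\hat x/(1+t\hat x)$. For $b\equiv0$ we take finitely supported states with $\sum kx_k=1$. For these, (2) is a finite linear system that preserves positivity and mass. ∎

### 2.4 Controlled systems

**Notation 3.** The *reachable sets* are
$$\mathcal R_T=\{X(T,e_1,b):b\in\mathcal U_T\},\qquad \mathcal R=\bigcup_{T\ge0}\mathcal R_T.$$

Each $\mathcal R_T$ is compact. These sets increase with $T$, because the principal can wait at $e_1$ by choosing $b=0$.

Let $B(x,b)$ be a bounded measurable running reward and $V_0(x)$ a terminal reward. We assume that they are Lipschitz in $x$ for $\|\cdot\|$, with constants $K_B$ and $K_0$. The value of the system of small players is
$$V^N_T(x)=\sup\,\mathbb E\Big[\int_0^TB(X^N(t),b(t))\,dt+V_0(X^N(T))\Big],\qquad X^N(0)=x,$$
where the supremum is over all policies. The limiting value $v_T(x)$ is defined in the same way, with $X(t,x,b)$ and $b\in\mathcal U_T$.

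## 3 Reachability and mean field convergence

### 3.1 Main results

The first theorem says what the principal can achieve, and which bounded splitting rules give her exactly this power.

**Theorem 1.**

*(a) We have $\overline{\mathcal R}=\mathcal M$. The states reached by bang-bang action functions with exactly $n$ merging phases are precisely those whose mixing measure consists of $n$ atoms in $(0,\infty)$ and possibly an atom at $0$.*

*(b) Replace $L$ in (2) by a general binary splitting operator*
$$(L_Fx)_k=2\sum_{j\ge1}F_{k+j,k}\,x_{k+j}-F_kx_k,$$
*where $F_{kj}=F_{k,k-j}\ge0$ and $F_k=\sum_{j<k}F_{kj}$ is bounded. Then $\overline{\mathcal R}=\mathcal M$ if and only if $L_F$ is chipping at some rate $\alpha>0$.*

The second theorem says that the state records the control completely.

**Theorem 2.** *For every $T$, the map $b\mapsto X(T,e_1,b)$ is injective. It is therefore a homeomorphism from $\mathcal U_T$ onto $\mathcal R_T$.*

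For erosion the sets $\mathcal R_T$ can be written down.

**Theorem 3.** *Consider erosion.*

*(a) A state $x\in\mathcal M\setminus\{e_1\}$ belongs to $\mathcal R$ if and only if the restriction of its mixing measure to $(0,\infty]$ is a finite or countable sum $\sum_aw_a\delta_{\theta_a}$ of distinct atoms such that*
$$\sum_a\theta_a<\infty\quad\text{and}\quad\sum_a\kappa_a<\infty,\qquad\text{where }\ \kappa_a=\frac1{w_a}\prod_{j\ne a}\Big(1-\frac{\theta_j}{\theta_a}\Big)^{-2}.$$
*In that case the minimal time needed to reach $x$ is*
$$\mathcal T(x)=\sum_a\theta_a\kappa_a+\log\sum_a\kappa_a.\tag{4}$$
*The two terms equal $\int b$ and $\int(1-b)$ for the unique fastest action function.*

*(b) For all $x,x'\in S$ and $b\in\mathcal U_T$,*
$$\|X(T,x,b)-X(T,x',b)\|\le 3/T.$$

*(c) For measurable $b:(-\infty,0]\to[0,1]$, start (2) from any state at time $-T$. The state at time $0$ converges as $T\to\infty$ to a limit $x^b$ that depends only on $b$. The map $b\mapsto x^b$ is a homeomorphism from the set of all such histories, with the weak\* topology, onto $\mathcal M$.*

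We set $\mathcal T(e_1)=0$, and $\mathcal T=\infty$ outside $\mathcal R$. The last theorem shows that feedback does not let the principal of a large finite society go beyond these limits.

**Theorem 4.** *For any initial state and any policy, let $x(t)$ solve (2) with the same initial state and the realized control. Then $\sup_{t\le T}\mathbb E\|X^N(t)-x(t)\|\le\varepsilon(N,T)$, where*
$$\varepsilon(N,T)=\frac{Ce^{CT}}{\sqrt N}\ \text{ in general},\qquad \varepsilon(N,T)=\frac{C\log(2+\min\{T,N\})}{\sqrt N}\ \text{ for erosion}.$$
*The constant $C$ depends only on $\alpha$ and $\beta$.*

**Corollary 1.** *We have $|V^N_T-v_T|\le(K_0+TK_B)\,\varepsilon(N,T)$. If $B=0$, then*
$$\lim_{T\to\infty}\lim_{N\to\infty}V_T^N(e_1)=\max_{\mathcal M}V_0.$$
*For erosion and $B=0$, we have $v_T(e_1)=\max\{V_0(x):\mathcal T(x)\le T\}$. Moreover, for all $N$, $T$ and every initial state $x$,*
$$\Big|V^N_T(x)-\max_{\mathcal M}V_0\Big|\le K_0\Big(\frac3T+\frac{C\log(2+N)}{\sqrt N}\Big).$$

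*Proof.* Every realization of a policy is an action function, and every action function is a policy. So the first bound follows from Theorem 4. The next two statements follow from Theorems 1(a) and 3(a).

By Theorem 3(b), every state $X(T,x,b)$ is within $3/T$ of $\mathcal R_T\subset\mathcal M$. Conversely, let $x'\in\mathcal R_{T'}$ with $T'\ge T$. The last $T$ time units of an action function leading to $x'$ bring $x$ within $3/T$ of $x'$. Thus $|v_T(x)-\max_{\mathcal M}V_0|\le3K_0/T$. ∎

Theorem 2 also shows that smooth data impose no regularity on optimal action functions.

**Corollary 2.** *Every $b\in\mathcal U_T$ is the unique optimal action function from $e_1$ for some concave quadratic terminal reward, with $B=0$.*

*Proof.* Take $V_0(x)=-\|x-X(T,e_1,b)\|^2$. ∎

#### Auxiliary results

We use the following case of Krein's theorem on strings. See [11], or [13, Theorem 3.1].

**Theorem 5 (Krein).** *Let $M$ be a finite measure on $[0,\infty)$ and let $s>0$. There is exactly one number $\psi=\psi_M(s)$ for which the solution of*
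$$\varphi(\ell)=1-\psi\ell+s\int_{[0,\ell]}(\ell-\ell')\varphi(\ell')\,M(d\ell'),\qquad\ell\ge0,\tag{5}$$
*is nonnegative and nonincreasing. The function $\psi_M$ is analytic on $(0,\infty)$ and determines $M$.*

The next result measures how often the principal has to intervene. Let $\mathcal R^{(n)}$ be the set of states reached by bang-bang action functions with at most $n$ merging phases.

**Proposition 1.** *For $n\ge1$,*
$$e^{-2\pi\sqrt{n+1}}\le\sup_{x\in\mathcal M}\ \inf_{x'\in\mathcal R^{(n)}}\|x-x'\|\le16\cdot2^{-\sqrt n}.$$

Hence, when the horizon is free, a number of switches of order $\log^2(1/\epsilon)$ suffices for accuracy $\epsilon$, and this order is necessary in the worst case.

### 3.2 Constructing an optimal policy

Let $B=0$, and let $V_0$ be a concave function of $m,x_1,\dots,x_d$. On $\mathcal M$ these quantities are affine in the moments $c_j=\int q^j\,dw$:
$$m=1-c_1,\qquad x_k=c_{k-1}-2c_k+c_{k+1}.$$
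The admissible vectors $(c_1,\dots,c_{d+1})$ are those for which two Hankel matrices are positive semidefinite [7]. For a long horizon this gives the following algorithm.

- Maximize $V_0$ over these vectors. This is a convex program in $d+1$ variables.
- Use Gauss quadrature to represent a maximizer by a measure with at most $\lceil d/2\rceil+1$ atoms. If one atom is at $\theta=\infty$, move it to a large finite value, at an arbitrarily small loss.
- If there is an atom at $0$, run a pressure phase backwards until its weight vanishes (Lemma 3). Otherwise, run a merging phase backwards until the smallest atom reaches $0$ (Lemma 2). Repeat until the state is $e_1$.
- Apply these phases in the reverse order, after waiting at $e_1$ for the remaining time.

By Theorem 4, the resulting policy is asymptotically optimal for the system of small players, up to the loss accepted in the second step.

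### 3.3 Example

Take erosion and the target $x$ with two atoms
$$\theta_\pm=\frac{3\pm\sqrt5}4,\qquad w_\pm=\frac12\pm\frac1{\sqrt5}.$$
Then $\kappa_\pm=1\pm1/\sqrt5$, and (4) gives $\mathcal T(x)=2+\log2$. The algorithm returns a merging phase of length $1$, a pressure phase of length $\log2$, and a merging phase of length $1$. By Theorem 2, no other action function reaches $x$, apart from an initial wait.

The example of [2] uses uniform splitting, $F_{kj}=1/(k-1)$. Since singletons cannot split, the number of coalitions satisfies $\dot m=-bm^2+(1-b)(m-x_1)$. The term $x_1$ is missing in [2], and the equation for $m$ does not close. Our results nevertheless locate the reachable set of that model. We have
$$\big((I+L_F)g_\theta\big)_k=(1-q)^2\Big(\mathbf 1_{k=1}+2\int_0^q\frac{u^{k-1}}{1-u}\,du\Big),$$
which is a completely monotone sequence of mass one. So $I+L_F$ preserves $\mathcal M$, and hence so does $e^{tL_F}=e^{-t}e^{t(I+L_F)}$. Merging preserves $\mathcal M$ by Lemma 2 below. By Theorem 1(b), the closed reachable set of uniform splitting is therefore a proper subset of $\mathcal M$. A principal who detaches single members can achieve strictly more than one who cuts coalitions at random.

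## 4 Proofs

### 4.1 The two phases

Consider functions of the form
$$y(s)=\sum_{a=1}^n\frac{w_as}{1+\theta_as},\qquad w_a>0,\quad\infty>\theta_1>\dots>\theta_n\ge0.\tag{6}$$
A merging phase of length $c$ acts on transforms by $y\mapsto y/(1+cy)$.

**Lemma 2.** *Let $y$ have the form (6).*

*(i) For $c>0$, the function $y/(1+cy)$ has the form (6) with the same $n$, the same total weight, and all parameters positive. The sum of the parameters increases by $c\sum w_a$.*

*(ii) If $\theta_n>0$ and $1/c=\sum w_a/\theta_a$, then $y/(1-cy)$ has the form (6) with the same $n$, the same total weight, and last parameter $0$.*

*Proof.* In the variable $\zeta=1/s$ we have $y=\sum w_a/(\zeta+\theta_a)$. This rational function has degree $n$, and its derivative is negative on the real line away from the poles. It takes each nonzero real value once between any two consecutive poles. It takes it once more, to the left of all poles if the value is negative and to the right if it is positive.

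For real $c\neq0$, the $n$ solutions of $y=-1/c$ are the poles of $y/(1+cy)$. The residues are $-1/(c^2\partial_\zeta y)>0$. Letting $\zeta\to\infty$ shows that they add up to $\sum w_a$.

For $c>0$ all these poles are negative. They are the roots of
$$(1+cy)\prod_a(\zeta+\theta_a)=\zeta^n+\Big(\sum\theta_a+c\sum w_a\Big)\zeta^{n-1}+\cdots,$$
which proves (i). In (ii), the rightmost solution of $y=1/c$ is $\zeta=0$. ∎

**Lemma 3.** *During a pressure phase, a state $\sum_aw_ag_{\theta_a}+(1-\sum_aw_a)e_1$ with finitely many $\theta_a\in(0,\infty)$ keeps this form, and*
$$\dot\theta_a=-\beta\theta_a,\qquad\dot w_a=-\Big(\beta+\frac\alpha{1+\theta_a}\Big)w_a.\tag{7}$$

*Proof.* Insert $\hat g_\theta$ and $m(g_\theta)=1/(1+\theta)$ into the bracket in (3). This gives
$$L(g_\theta)=\Big(\beta+\frac\alpha{1+\theta}\Big)(e_1-g_\theta)-\beta\theta\,\partial_\theta g_\theta .$$
Since $L$ is affine and $L(e_1)=0$, the claim follows. ∎

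### 4.2 The reachable set

*Proof of Theorem 1(a).* The state $e_1$ has a single atom, at $0$. By Lemma 2(i), a merging phase that starts with an atom at $0$ removes this atom and adds one to the number of positive atoms. By Lemma 3, a pressure phase preserves the number of positive atoms and creates an atom at $0$. So $n$ merging phases produce $n$ positive atoms.

Conversely, take a mixing measure with $n\ge1$ atoms in $(0,\infty)$ and possibly one at $0$. If the latter is present, solve (7) backwards. The sum $\sum w_a$ grows at least exponentially, so it reaches $1$ in finite time. Lemma 2(ii) then shows that the resulting state comes, through a merging phase, from a state with $n-1$ positive atoms and an atom at $0$. Induction on $n$ leads back to $e_1$.

These finite mixtures are dense in the closed set $\mathcal M$. By Lemma 1 they are also dense in $\mathcal R$. ∎

*Proof of Theorem 1(b).* Sufficiency is part (a). For necessity, note that $L_F$ is bounded on $\ell^1$, so Lemma 1 still holds. Assume that $\overline{\mathcal R}=\mathcal M$.

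Fix $\theta\in(0,\infty)$, the corresponding $q$, and $x=(e_1+g_\theta)/2$. For $k\ge2$ define
$$\Lambda_k(\xi)=\xi_{k+2}-2q\,\xi_{k+1}+q^2\xi_k.$$
On the geometric state with ratio $q'$, this equals $(1-q')^2q'^{\,k-1}(q'-q)^2$. Hence $\Lambda_k\ge0$ on $\mathcal M$, and $\Lambda_k(x)=0$. The set $\overline{\mathcal R}$ is invariant under every action function, so
$$\Lambda_k(Q(x))\ge0,\qquad\Lambda_k(L_Fx)\ge0.$$
In the expression $Q(x)=\frac14(e_2+2e_1*g_\theta+g_\theta*g_\theta)-2m(x)x$, the functional $\Lambda_2$ annihilates every term except $e_2$. Thus $\Lambda_2(Q(x))=q^2/4>0$.

Next, $x$ is a limit of endpoints of trajectories that start from $e_1$ and have duration at least one. By compactness, there is a trajectory $x(\cdot)$ on $[0,1]$ that stays in $\mathcal M$ and ends at $x$. Along a sequence $h\to0$, the quotients $(x-x(1-h))/h$ converge to $b_0Q(x)+(1-b_0)L_Fx$ for some $b_0\in[0,1]$. Every $\Lambda_k$ is nonpositive on these quotients. The case $k=2$ forces $b_0=0$, and then $\Lambda_k(L_Fg_\theta)=0$ for all $k\ge2$.

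It follows that
$$k\mapsto\frac{(L_Fg_\theta)_k}{(g_\theta)_k}=-F_k+2\sum_{j\ge1}F_{k+j,k}\,q^j$$
is affine on $k\ge2$. Being bounded, it is constant. This holds for every $q\in(0,1)$, so $F_k$ and each $c_j:=F_{k+j,k}$ are independent of $k\ge2$.

By symmetry, $c_j=c_k$ for $j,k\ge2$. The bound $F_k\ge(k-3)c_2$ shows that this common value is $0$. Hence only singletons are split off, at a constant total rate $\alpha$. Finally $\alpha>0$, since otherwise only geometric states would be reached. ∎

### 4.3 Strings

A *string* on an interval $(r_0,t]$, with $r_0\ge-\infty$, is a pair $(\lambda,\mu)$ of bounded nonnegative measurable functions with $\int\mu<\infty$. We think of them as densities of length and of mass. Put $\ell(r)=\int_r^t\lambda$, and let $M$ be the image of $\mu(r)\,dr$ under $r\mapsto\ell(r)$. For $s>0$ we consider the Riccati equation
$$\partial_ry=-\lambda y^2+s\mu.\tag{8}$$

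**Lemma 4.** *Let $y\ge0$ solve (8) on $(r_0,t]$. If $y(r_0+)=0$ or $\int\lambda=\infty$, then $y(t)=\psi_M(s)$.*

*Proof.* Let $u(r)=\exp(-\int_r^t\lambda y)$ and $v=yu$. Then $u'=\lambda v$ and $v'=s\mu u$, so
$$u(r)=1-y(t)\ell(r)+s\int_r^t\big(\ell(r)-\ell(r')\big)u(r')\mu(r')\,dr'.$$
The function $u$ is constant on every interval where $\ell$ is constant. Thus $u=\varphi\circ\ell$, where $\varphi$ is nonnegative and nonincreasing, and solves (5) with $\psi=y(t)$ on the range of $\ell$. If this range is bounded, then $v(r_0+)=0$, and the constant extension of $\varphi$ still solves (5). Theorem 5 now applies. ∎

Let now $r_0=-1$, and let $y(r,s)$ solve (8) with $y(-1,s)=0$. Then $0\le y\le s\int\mu$. To the string on $(-1,t]$ we attach three functions:
$$\nu(r)=y(r,1),\qquad H(r)=\int_r^t\lambda(r')\exp\Big(-2\int_r^{r'}\lambda\nu\Big)dr',\qquad E=1-2\nu H.$$
They satisfy $H'=-\lambda E$ and $H(t)=0$. In the uniform norm, they are Lipschitz functions of $(\lambda,\mu)$ on bounded subsets of $L^\infty$.

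The next lemma finds the deformation of the string that corresponds to chipping.

**Lemma 5.** *We have $|E|\le1$ and $\int_{-1}^tE\mu=\nu(t)$. For $0<s<1$, the derivative of $y(r,s)$ with respect to $(\lambda,\mu)$ in the direction $(E\lambda,-E\mu)$ is*
$$\eta=\frac s{1-s}\big(z+Hz^2\big)+Hy^2,\qquad\text{where }z=y-\nu.$$
*In particular, $\eta=s(y-\nu)/(1-s)$ at $r=t$.*

*Proof.* We compute
$$(1-\nu H)'=\lambda\nu(1-\nu H)-\mu H.$$
Hence $(1-\nu H)\exp(-\int_{-1}^r\lambda\nu)$ is nonincreasing. It is positive at $r=t$, so $0\le\nu H\le1$ and $|E|\le1$. The same formula gives $(\nu(1-\nu H))'=E\mu$, which proves the second claim.

Write $\mathcal D=\partial_r+2\lambda y$. The required derivative is the solution of
$$\mathcal D\eta=-E(\lambda y^2+s\mu),\qquad\eta(-1)=0.$$
From $z'=-\lambda(y+\nu)z-(1-s)\mu$ we obtain
$$\mathcal Dz=\lambda z^2-(1-s)\mu,\qquad \mathcal D(Hz^2)=-\lambda z^2-2(1-s)\mu Hz,\qquad \mathcal D(Hy^2)=-\lambda Ey^2+2s\mu Hy.$$
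For the stated $\eta$ these identities give
$$\mathcal D\eta=-s\mu(1+2Hz-2Hy)-\lambda Ey^2=-E(\lambda y^2+s\mu).$$
Also $\eta(-1)=0$, since $y$ and $z$ vanish there. ∎

### 4.4 Recovering the action function

*Proof of Theorem 2.* We first represent a trajectory by a growing string. Then we show that the final string can be unwound in only one way.

**Step 1: construction of the strings.** Fix $b\in\mathcal U_T$ and write $d=1-b$. For each $t\in[0,T]$ we seek a string $(\lambda,\mu)(t,\cdot)$ on $(-1,t]$, with attached functions $\nu(t,\cdot)$ and $E(t,\cdot)$, such that
$$\begin{aligned}\lambda(t,r)&=\lambda_0(r)\exp\Big(\alpha\int_{r^+}^td(t')E(t',r)\,dt'\Big),\\ \mu(t,r)&=\mu_0(r)\exp\Big(-\int_{r^+}^td(t')\big(\alpha E(t',r)+\beta\big)dt'\Big).\end{aligned}\tag{9}$$
Here $r^+=\max\{r,0\}$, and
$$(\lambda_0,\mu_0)(r)=\begin{cases}(0,1)&r<0,\\ \big(b(r),\ d(r)(\alpha\,\mathsf m(r)+\beta)\big)&r\ge0,\end{cases}\qquad \mathsf m(t)=\min\{1,\nu(t,t)\}.$$

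Start from continuous functions $E$ and $\mathsf m$ with values in $[-1,1]$ and $[0,1]$. Define the strings by (9), and recompute $E$ and $\mathsf m$ from them. By Lemma 5, the new functions lie in the same class. For two inputs, the uniform distance between the outputs at time $t$ is at most $C$ times the integral over $[0,t]$ of the uniform distance between the inputs. The map is therefore a contraction for an exponentially weighted norm, and it has a fixed point.

By Lemma 5, the total mass $\omega(t)=\int_{-1}^t\mu(t,r)\,dr$ satisfies $\omega(0)=1$ and
$$\dot\omega=d\,\big[\alpha(\mathsf m-\nu(t,t))+\beta(1-\omega)\big].$$
Since $\mathsf m\le\nu(t,t)$, we get $\omega\le1$. Then $\nu(t,t)\le1$, so $\mathsf m(t)=\nu(t,t)$ and $\omega\equiv1$.

**Step 2: the strings represent the trajectory.** Let $y(t,r,s)$ solve (8) for the string at time $t$, with value $0$ at $r=-1$.

We claim that $y(t,t,\cdot)$ is the transform of some $x(t)\in\mathcal M$. Approximate $\lambda$ and $\mu$ weakly* by bounded step functions with disjoint supports and the same integrals. For these, (8) acts by successive maps $y\mapsto y+cs$ and $y\mapsto y/(1+cy)$. By Lemma 2 the result has the form (6), with total weight $\omega=1$. The claim follows from the compactness of $\mathcal M$. In particular $m(x(t))=\mathsf m(t)$.

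Multiplying $\mu$ by a constant has the same effect on (8) as multiplying $s$ by it. So (9) and Lemma 5 give
$$\partial_ty=d(t)\,(\alpha\eta-\beta s\,\partial_sy).$$
Each of the two partial derivatives $\partial_t y$ and $\partial_r y$ is a sum of terms of the form "bounded function of its own variable times a continuous function of $(t,r)$". Hence the chain rule holds on the diagonal at the Lebesgue points of $b$:
$$\frac d{dt}y(t,t,s)=-by^2+s\,d\,(\alpha\mathsf m+\beta)+d\Big(\alpha s\frac{y-\mathsf m}{1-s}-\beta s\,\partial_sy\Big).$$
This is (3), and $y(0,0,s)=s$. By Lemma 1, $x(t)=X(t,e_1,b)$.

At $s=1$, equation (3) gives $\dot{\mathsf m}\ge-\mathsf m^2$. Thus $\mathsf m\ge1/(1+T)$, and $\lambda+\mu$ lies between two positive constants.

**Step 3: equal states give equal strings.** Suppose that $b$ and $b^*$ lead to the same state at time $T$. We mark with a star the objects built from $b^*$. By Lemma 4 and Theorem 5, the two final strings have the same measure $M$. The curve
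$$r\mapsto\Big(\int_r^T\lambda(T,r')\,dr',\ \int_r^T\mu(T,r')\,dr'\Big),\qquad -1\le r\le T,$$
is vertical for $r<0$. So it is the graph of $\ell\mapsto M[0,\ell]$ over $[0,\max\operatorname{supp}M]$, with the jumps filled in. The starred curve is the same graph.

A point of this graph is determined by the sum of its coordinates. Since $\lambda+\mu$ and $\lambda^*+\mu^*$ are bounded above and below, there is an increasing bi-Lipschitz bijection $\rho$ of $[-1,T]$ such that
$$(\lambda,\mu)(T,r)=\rho'(r)\,(\lambda^*,\mu^*)(T,\rho(r))\qquad\text{for a.e. }r.\tag{10}$$

**Step 4: backward uniqueness.** Let $t_0=\max\{0,\rho^{-1}(0)\}$. For $t\in[t_0,T]$ define
$$(\tilde\lambda,\tilde\mu)(t,r)=\rho'(r)\,(\lambda^*,\mu^*)(\rho(t),\rho(r)),\qquad(\tilde b,\tilde d)(t)=\rho'(t)\,(b^*,d^*)(\rho(t)).$$
The functions attached to these strings are $\tilde\nu(t,r)=\nu^*(\rho(t),\rho(r))$ and $\tilde E(t,r)=E^*(\rho(t),\rho(r))$. By (9) and a change of variables, the families with and without tildes both satisfy, on $[t_0,T]$,
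$$\lambda(t,r)=\lambda(T,r)\,e^{-\alpha\int_t^Td(t')E(t',r)\,dt'},\qquad\mu(t,r)=\mu(T,r)\,e^{\int_t^Td(t')(\alpha E(t',r)+\beta)\,dt'},\tag{11}$$
$$b(t)=\lambda(t,t),\qquad d(t)=\frac{\mu(t,t)}{\alpha\nu(t,t)+\beta}.\tag{12}$$
By (10), their terminal values agree outside a null set of labels $r$. Put
$$\Delta(t)=\int_t^T\Big(|d-\tilde d|(t')+\sup_{r\le t'}|E-\tilde E|(t',r)\Big)dt'.$$
By (11), $|\lambda-\tilde\lambda|+|\mu-\tilde\mu|\le C\Delta(t)$ for all $r\le t$ outside that null set. Hence $|\nu-\tilde\nu|+|E-\tilde E|\le C\Delta(t)$. The denominator in (12) is bounded below, so also $|b-\tilde b|+|d-\tilde d|\le C\Delta(t)$ for a.e. $t$. Gronwall's lemma gives $\Delta\equiv0$.

Therefore $\rho'=\tilde b+\tilde d=b+d=1$ a.e. on $[t_0,T]$. As $\rho(T)=T$, the map $\rho$ is the identity there. One of $t_0$ and $\rho(t_0)$ is zero, so $t_0=0$. We conclude that $b=\tilde b=b^*$ a.e. ∎

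### 4.5 Erosion

Here $(\alpha,\beta)=(0,1)$. Put
$$p(t)=\exp\Big(-\int_t^T(1-b)\Big),\qquad p_0=p(0).$$
By (3), for any solution $x(\cdot)$ and any $s\in\mathbb D$, the function $y(t)=\hat x(t,p(t)s)$ satisfies
$$\dot y=-by^2+s\dot p.\tag{13}$$

Let $b$ be bang-bang. A merging phase of length $c$, and a pressure phase in which $p$ grows by $c$, act on $y$ as the Möbius maps with respective matrices
$$\begin{pmatrix}1&0\\c&1\end{pmatrix},\qquad\begin{pmatrix}1&cs\\0&1\end{pmatrix}.$$
Let $P(s)$ be the product of the matrices of all phases, with the latest on the left. Its entries are polynomials with nonnegative coefficients. Moreover $\det P=1$, $P_{22}(0)=1$ and $P_{21}(0)=\int b$.

*Proof of Theorem 3(a).*

**Bang-bang action functions.** Start from $e_1$, so that $y(0)=p_0s$, and let the first phase be a merging phase of length $c_1$. The final transform is $\mathsf N/\mathsf D$, where
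$$\mathsf N=p_0sP_{11}+P_{12},\qquad\mathsf D=p_0sP_{21}+P_{22},\qquad P_{11}\mathsf D-P_{21}\mathsf N=1.$$
So $\mathsf N$ and $\mathsf D$ are coprime, and $\mathsf D=\prod_a(1+\theta_as)$, the product being over the positive atoms.

Put $\Pi_a=\prod_{j\ne a}(1-\theta_j/\theta_a)$. At $s=-1/\theta_a$ we have $\mathsf N=-w_a\Pi_a/\theta_a$, and hence $P_{21}=\theta_a/(w_a\Pi_a)$. Because of the first phase, $P_{21}\ge c_1P_{22}$ for $s>0$, so $sP_{21}/\mathsf D\to1/p_0$ as $s\to\infty$. The partial fraction expansion is therefore
$$\frac{P_{21}}{\mathsf D}=\sum_a\frac{\theta_a\kappa_a}{1+\theta_as}.$$
Taking $s=0$ and $s\to\infty$, we get
$$\sum_a\theta_a\kappa_a=\int_0^Tb,\qquad\log\sum_a\kappa_a=\int_0^T(1-b).\tag{14}$$
If $b$ begins with a wait at $e_1$, then (14) holds with "$\le$".

**Necessity.** Let $x=X(T,e_1,b)\ne e_1$, and take bang-bang functions $b^n\to b$. List the positive atoms of the corresponding states in decreasing order as $\theta^n_a$, with weights $w^n_a$, and complete both lists with zeros. By Lemmas 2 and 3, $\sum_a\theta_a^n\le T$, so $\theta^n_a\le T/a$.

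Along a subsequence, $\theta_a^n\to\theta_a$ and $w_a^n\to w_a$ for every $a$. Then $\sum\theta_a\le T$, and the mixing measure of $x$ restricts on $(0,\infty]$ to $\sum_{\theta_a>0}w_a\delta_{\theta_a}$.

Fix $a$ with $\theta_a>0$. The factors of $\Pi_a^n$ with $j>a$ lie in $[0,1]$. For every $J\ge a$, (14) thus gives
$$e^{-T}\le\limsup_n\frac1{\kappa_a^n}\le w_a\prod_{j\le J,\ j\ne a}\Big(1-\frac{\theta_j}{\theta_a}\Big)^2.$$
So $w_a>0$, the positive $\theta_a$ are distinct, and $\kappa_a\le\liminf_n\kappa_a^n$. Fatou's lemma yields
$$\sum_a\theta_a\kappa_a\le\int_0^Tb,\qquad\log\sum_a\kappa_a\le\int_0^T(1-b).\tag{15}$$

**Sufficiency.** For finitely many atoms, use Theorem 1(a) and (14). Otherwise order them as $\theta_1>\theta_2>\cdots$. Let $x^n$ have the atoms $\theta_1,\dots,\theta_n$ with weights
$$w_a^n=w_a\prod_{j>n}\Big(1-\frac{\theta_j}{\theta_a}\Big)^2,$$
and the remaining weight at $0$. Since $w_a^n\uparrow w_a$, we have $x^n\to x$. These weights are chosen so that $\kappa_a^n=\kappa_a$ for $a\le n$.

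By (14), every $x^n$ lies in the closed set $\mathcal R_{\mathcal T(x)}$, and hence so does $x$. By (15), no shorter time is possible, and both inequalities are equalities when $T=\mathcal T(x)$. Uniqueness of the action function is Theorem 2. ∎

*Proof of Theorem 3(b).* By Lemma 1 we may take $b$ bang-bang. Let $y$ and $y'$ be the solutions of (13) associated with $x$ and $x'$, for a given $s\in\mathbb D$. By (1), they lie in the right half-plane, where both elementary Möbius maps are $1$-Lipschitz. Hence
$$|y(T)-y'(T)|\le|y(0)-y'(0)|\le4p_0.$$

For a second bound, note that $P_{12}/P_{22}$ is the image of $0$. By Lemma 2 it is zero or has the form (6). Its numerator and denominator are coprime, so $P_{22}$ is a product of factors $1+\theta s$ with $\theta\ge0$. Thus $|P_{22}|\ge1$ on $\mathbb D$, and the same holds for every partial product.

Now build $P$ by multiplying on the right, one phase at a time. A pressure matrix increases $\operatorname{Re}(P_{21}\overline{P_{22}})$ by $c|P_{21}|^2\operatorname{Re}s\ge0$. A merging matrix increases it by $c|P_{22}|^2\ge c$. So $\operatorname{Re}(P_{21}\overline{P_{22}})\ge\int b$.

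Suppose $\int b>0$ and put $\gamma=P_{22}/P_{21}$. Inversion maps the half-plane $\{\operatorname{Re}\ge\operatorname{Re}\gamma\}$ into a disc of diameter $1/\operatorname{Re}\gamma$. Therefore
$$|y(T)-y'(T)|=\frac1{|P_{21}|^2}\Big|\frac1{y(0)+\gamma}-\frac1{y'(0)+\gamma}\Big|\le\frac1{|P_{21}|^2\operatorname{Re}\gamma}\le\frac1{\int b}.$$
One of $\int b$ and $\int(1-b)$ is at least $T/2$, and $\max\{2/T,\,4e^{-T/2}\}\le3/T$. We conclude by (1). ∎

*Proof of Theorem 3(c).* By part (b), the limit $x^b$ exists and the convergence is uniform in $b$. So $b\mapsto x^b$ is continuous. Its image is compact, contains $\mathcal R$, and is contained in $\overline{\mathcal R}$. Hence it equals $\mathcal M$. It remains to prove injectivity.

Taking the same limit at every $t\le0$ gives a solution on $(-\infty,0]$ that ends at $x^b$. For this solution (13) holds with $T=0$, which is (8) for the string $(b,\dot p)$. If $\int b<\infty$, then $p(-\infty)=0$, and so $y(-\infty)=0$. Lemma 4 therefore gives $\hat x^b=\psi_M$ on $(0,1)$. By Theorem 5, $x^b$ determines $M$.

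The curve $t\mapsto(\int_t^0b,\,-\log p(t))$ is the graph of $\ell\mapsto-\log(1-M[0,\ell])$ with the jumps filled in, including a possible jump to $+\infty$. Its two coordinates add up to $|t|$. Thus $M$ determines $\int_t^0b$ for every $t$, and hence determines $b$. ∎

### 4.6 Bounds for the system of small players

*Proof of Theorem 4.* Write $X=X^N$ and $\xi=X-x$. A merger of sizes $i$ and $j$ changes $\hat X$ by $-\hat e_i\hat e_j/N$. A split of size $k$ changes it by $\hat e_1\hat e_{k-1}/N$. The splitting drift of $X$ is exactly $(1-b)L(X)$. The merging drift of $\hat X$ is
$$-b\Big(\hat X^2-\frac1N\sum_kX_k\hat e_k^2\Big).$$
On $\mathbb D$ we have $|\hat e_k|^2\le2\operatorname{Re}\hat e_k$. Since $\operatorname{Re}\hat x\ge0$, the first order contribution of merging to the drift of $|\hat\xi|^2$ is at most
$$b\operatorname{Re}\hat X\Big(-2|\hat\xi|^2+\frac4N|\hat\xi|\Big)\le\frac2{N^2}\operatorname{Re}\hat X.\tag{16}$$
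Moreover, writing $\hat\xi=\sum_{k\ge0}c_k(1-s)^k$,
$$2\operatorname{Re}\int\overline{\hat\xi}\,(-s\,\partial_s\hat\xi)\,d\sigma=2\sum_kc_k\big((k+1)c_{k+1}-kc_k\big)\le\sum_kc_k^2=\|\xi\|^2.\tag{17}$$

**The general case.** The part of $L$ proportional to $\alpha$ is linear and bounded for $\|\cdot\|$. The jumps have norm at most $4/N$ and total rate at most $CN$. Together with (16) and (17), this bounds the drift of $\|\xi\|^2$ by $C\|\xi\|^2+C/N$. Gronwall's lemma gives the first estimate.

**Erosion.** We use the stronger Hilbert norm whose square is
$$W(\xi)=h(1)+\frac32\int_0^1u^{-3/2}h(u)\,du,\qquad h(u)=\int|\hat\xi(us)|^2\,\sigma(ds).$$
Note that $h(1)=\|\xi\|^2$ and $h(u)=O(u^2)$.

The operator $-s\partial_s$ changes $h(u)$ at rate $-uh'(u)$. By (17) and an integration by parts, it changes $W$ at rate at most
$$h(1)-\frac32h(1)-\frac34\int_0^1u^{-3/2}h(u)\,du=-\frac12W.$$
By the mean value property, $\int\operatorname{Re}\hat X(us)\,d\sigma=\hat X(u)\le u$. Using (16), the first order part of the drift of $W$ is therefore at most
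$$-\tfrac12(1-b)W+8/N^2.\tag{18}$$

We now bound the jumps. The inequality $|\hat e_k(us)|\le2\min\{1,ku\}$ gives $W(e_k)\le16\sqrt k$. Assign the number $\gamma=\sqrt{\min\{i,j\}}/N$ to a merger of sizes $i$ and $j$, and the number $\gamma=1/N$ to a split. Then every jump satisfies
$$NW(\Delta X)\le64\gamma,\qquad\gamma\le N^{-1/2}.$$
Let $bR$ denote the sum of $\gamma$ times the rate over all possible mergers. The corresponding sum over the splits is at most $1-b$.

To compensate for $R$, we use $G=\sum_k\sqrt k\,X_k\in[0,1]$. At a merger, $G$ decreases by an amount between $\gamma/2$ and $\gamma$. At a split, it increases by at most $\gamma$. Set
$$Z=\sqrt{1+NW(\xi)}+226\,G.$$
On a Hilbert space, the function $v\mapsto\sqrt{1+|v|^2}$ is $1$-Lipschitz and its Hessian is at most the identity. So by (18) the drift of $Z$ is at most
$$-\frac{1-b}4\big(\sqrt{1+NW}-1\big)+\frac4N+32(bR+1-b)+226\Big(1-b-\frac{bR}2\Big).$$

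Since $\|\xi\|$ is bounded, we may assume that $N$ is large. Then $|\Delta Z|\le9\sqrt\gamma\le1$. We apply the inequality $e^a\le1+a+a^2$, valid for $|a|\le1$. The quadratic terms add at most $81(bR+1-b)$, and the terms in $bR$ cancel because $32+81=113$. Hence the drift of $e^Z$ is at most
$$e^Z\Big[(1-b)\Big(C-\frac Z4\Big)+\frac4N\Big]\le C'+\frac4Ne^Z.$$
The last bound does not involve $b$, so it holds under every policy.

For $t\le N$ we get $\mathbb Ee^{Z(t)}\le C(1+t)$. Since $\|\xi\|\le Z/\sqrt N$, Jensen's inequality gives
$$\mathbb E\|\xi(t)\|\le \frac{C\log(2+t)}{\sqrt N}.$$
For $t>N$, apply this bound to the solution of (2) restarted from $X(t-N)$ at time $t-N$. By Theorem 3(b), at time $t$ that solution is within $3/N$ of $x(t)$, for every realization of the control. ∎

### 4.7 The number of phases

*Proof of Proposition 1.* By Theorem 1(a), $\mathcal R^{(n)}$ consists of the mixtures with at most $n$ atoms in $(0,\infty)$ and possibly one at $0$.

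**Upper bound.** The case $n=1$ is trivial, so let $J=\lfloor\sqrt{n-1}\rfloor\ge1$. On $\partial\mathbb D\setminus\{0\}$ we have $\hat g_\theta=1/(\zeta+\theta)$, where $\zeta=1/s$ has real part $1/2$. Consider the intervals
$$I_j=\{\theta:\ 2^{j-1}\le\theta+\tfrac12<2^j\},\qquad0\le j<J.$$
The expansion of $1/(\zeta+\theta)$ about the midpoint of $I_j$ is a geometric series whose ratio has modulus at most $1/3$ on $I_j$. Its truncation at degree $2J-1$ has error at most $2\cdot9^{-J}$.

Replace the restriction of $w$ to each $I_j$ by its Gauss quadrature with at most $J$ nodes. This changes $\hat x$ by at most $4\cdot9^{-J}$ in total. For all larger $\theta$ we have $|\hat g_\theta|\le2^{1-J}$, so moving the remaining weight to one such finite $\theta$ costs at most $2^{2-J}$. We have used at most $J^2+1\le n$ atoms. The total error is at most $8\cdot2^{-J}\le16\cdot2^{-\sqrt n}$.

**Lower bound.** Let $x$ be the mixture in which $q=\tanh u$ and $u$ is uniform on $[0,U]$. A state $x'\in\mathcal R^{(n)}$ has at most $n+1$ atoms, which we write as $q_a=\tanh u_a$. Put
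$$f(q)=\prod_a\Big(\frac{q-q_a}{1-q_aq}\Big)^2=\sum_{k\ge1}f_kq^{k-1}.$$
Since $|f|=1$ on the unit circle, $\sum f_k^2=1$. Also $\sum f_kx'_k=0$. By the Cauchy–Schwarz and Jensen inequalities,
$$\|x-x'\|\ge\frac1U\int_0^U(1-\tanh u)^2\prod_a\tanh^2(u-u_a)\,du\ge\exp\Big(-2U-\frac{(n+1)\pi^2}{2U}\Big).$$
Here we used $1-\tanh u\ge e^{-2u}$ and $\int_{\mathbb R}\log\tanh^2u\,du=-\pi^2/2$. The choice $U=\frac\pi2\sqrt{n+1}$ completes the proof. ∎

## References

[1] R. Beals, D. H. Sattinger, J. Szmigielski, Multipeakons and the classical moment problem. *Adv. Math.* 154 (2000).

[2] A. Cecchin, V. N. Kolokoltsov, Evolutionary game of coalition building under external pressure. arXiv:1705.08160 (2017).

[3] P. Degond, J.-G. Liu, R. L. Pego, Coagulation-fragmentation model for animal group-size statistics. *J. Nonlinear Sci.* 27 (2017).

[4] F. Foutel-Rodier, A. Lambert, E. Schertzer, Kingman's coalescent with erosion. arXiv:1907.05845 (2019).

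[5] N. Gast, B. Gaujal, J.-Y. Le Boudec, Mean field for Markov decision processes: from discrete to continuous optimization. *IEEE Trans. Automat. Control* 57 (2012).

[6] I. S. Kac, M. G. Krein, On the spectral functions of the string. *Amer. Math. Soc. Transl. (2)* 103 (1974).

[7] S. Karlin, W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience (1966).

[10] V. N. Kolokoltsov, The evolutionary game of pressure (or interference), resistance and collaboration. *Math. Oper. Res.* 42 (2017).

[11] S. Kotani, S. Watanabe, Krein's spectral theory of strings and generalized diffusion processes. In *Functional Analysis in Markov Processes*, Lecture Notes in Math. 923, Springer (1982).

[12] P. L. Krapivsky, S. Redner, Transitional aggregation kinetics in dry and damp environments. *Phys. Rev. E* 54 (1996).

[13] M. Kwaśnicki, J. Mucha, Extension technique for complete Bernstein functions of the Laplace operator. *J. Evol. Equ.* 18 (2018); arXiv:1707.02475.

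[14] D. J. Newman, Rational approximation to $|x|$. *Michigan Math. J.* 11 (1964).

[15] E. Sartor, Optimal control of the coagulation-fragmentation equation. arXiv:2604.13937 (2026).

[16] T. J. Stieltjes, Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* 8 (1894).
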